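# Sharp and Vanishing Error Bounds for Decentralized MDPs with Sparse Interactions

Claude

*Autonomous unpublished manuscript*

**Keywords:** decentralized Markov decision process, sparse interaction, error bound, approximation scheme

## Abstract

Agents that interact only in some parts of the state-space should be easier to coordinate than a general team. Melo and Veloso formalized this idea in the Dec-SIMDP model and bounded the loss of their planner by $2\gamma^2\delta_k/(1-\gamma)$, where $\delta_k$ is a measure of dispersion. Their bound concerns one agent whose teammates see the whole state and follow a known policy. We first determine the sharp form of this bound and show that its constant is optimal in a computational sense. We then remove the assumption on the teammates. For any fixed number of agents, number of actions, discount factor and $\varepsilon>0$, we give a randomized polynomial-time planner for teams that communicate only in the interaction areas. Its expected loss against the optimal such team is at most $\varepsilon$ times a team dispersion. Approximation remains possible when the agents only observe one another's states, provided that there are two agents or that the areas are locally of bounded size. Without these conditions it is NP-hard, already for three agents.

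## 1 Introduction

Decentralized decision models describe teams whose members share a goal but not their observations. Optimal planning in these models is NEXP-complete [5], and it stays hard under many natural restrictions [2]. It is therefore useful to know which kinds of structure allow efficient planning with a guarantee.

Consider robots that move through a building independently, except near doorways, where they can obstruct one another and can also exchange information. Melo and Veloso [16] model such teams as decentralized sparse-interaction MDPs (Dec-SIMDPs). Their planners, MPSI and LAPSI, let agent $k$ act greedily with respect to a set of *generalized α-vectors*. Their main result [16, Theorem 4.3] is the bound

$$\|V^*-V^{\pi_k}\|_\infty\le \frac{2\gamma^2}{1-\gamma}\,\delta_k . \tag{1}$$

This guarantee has two limitations. Its error cannot be reduced by further computation. It also assumes that the other agents observe the full state and follow a fixed, known policy, which is not the case when the team is deployed. As we show below, every $\delta_k$ can vanish while the team performs badly.

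We make two contributions. The first settles the setting of (1). We replace $\delta_k$ by a quantity $\rho_k\le\delta_k$ that does not accumulate over hidden states, and we find the exact constant. With $d$ steps of lookahead the loss is at most $\gamma^{d+1}\rho_k/(1-\gamma)$. Improving this guarantee by any constant factor requires solving satisfiability on $d$ variables.

The second contribution is our main result, Theorem 4.3. It is an approximation scheme for the whole team, with error an arbitrarily small multiple of a team dispersion. No agent is assumed to see the full state or to follow a prescribed policy. The areas may be of any size and may couple the transitions, and subsets of agents may meet without the others knowing. Theorems 4.4 and 4.5 show what changes if the agents observe one another but cannot talk.

## 2 Decision-Theoretic Models

We begin by fixing notation. All sets of states and actions are finite, and $0<\gamma<1$. Models are given by explicit tables of rational numbers over the joint state-space, and $n$ denotes the size of this description.

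### 2.1 Multiagent MDPs

A multiagent MDP (MMDP) has $N$ agents, states $\mathcal X=\mathcal X_0\times\dots\times\mathcal X_N$, joint actions $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$, transition probabilities $\mathsf P(x,a,y)$ and a common reward $r(x,a)$. We write $\operatorname{sp}(r)=\max r-\min r$.

The local state of agent $k$ is $\bar x_k=(x_0,x_k)$. For a set $B$ of agents, $x_B\in\mathcal X_B$ consists of $x_0$ and the components of the agents in $B$, and $a_B$ is their joint action.

Let $\bar V$ and $\bar Q$ be the optimal discounted value and $Q$-function under full observability, and put $\Delta(x,a)=\bar V(x)-\bar Q(x,a)\ge0$. Telescoping the Bellman equation shows that the *regret* of any policy started at $x^0$ is

$$R(\pi):=\bar V(x^0)-V^\pi(x^0)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\Delta\big(X(t),A(t)\big). \tag{2}$$

### 2.2 Partially Observable MDPs

Suppose that a single decision-maker observes only which *cell* $Z$ of a partition of $\mathcal X$ contains the state. Its history is summarized by a belief $b$, a distribution on $\mathcal X$. The Bellman operator is

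$$(\mathbf HQ)(b,a)=\sum_xb_xr(x,a)+\gamma\,\mathbb E\big[\max_uQ(b',u)\big],$$

where $b'$ is the belief after action $a$ and the next observation. This operator is monotone and satisfies $\mathbf H(Q+c)=\mathbf HQ+\gamma c$ for constants $c$. Its iterates from any bounded function converge to the optimal $Q^*$, and $V^*(b)=\max_aQ^*(b,a)$.

## 3 Decentralized Sparse-Interaction MDPs

An *interaction area* is a set $\mathcal X_i^I\subset\mathcal X_{K_i}$, where $K_i$ contains at least two agents. It is *active* at $x$ if $x_{K_i}\in\mathcal X^I_i$. Link two agents when both belong to an active area. The resulting connected components, including singletons, are the *groups* at $x$.

**Definition 3.1.** *A Dec-SIMDP is an MMDP with a commonly known initial state $x^0$, a list of interaction areas, and individual kernels $\mathsf P_0(x_0,\cdot)$ and $\mathsf P_k(\bar x_k,a_k,\cdot)$. Its transitions are specified as follows.*

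1. *The component $y_0$ is drawn from $\mathsf P_0(x_0,\cdot)$. Each group $B$ is divided into* units, *in a way determined by $(B,x_B)$. Given $y_0$, the units move independently. The law of a unit $K\subset B$ is determined by $(B,x_B,a_B,y_0)$.*
2. *This law agrees with $\prod_{k\in K}\mathsf P_k(\bar x_k,a_k,\cdot)$ outside a set $E_K$ of outcomes, determined by the same data. Whenever the outcome lies in $E_K$, some area with $K\subset K_i$ is active both before and after the transition.*

Thus interacting agents may move jointly within an area, but they leave it according to their individual kernels. This is the factorization in [16, Definition 3.3(iii)], with the treatment of overlapping areas made explicit. We allow arbitrary rewards. We also omit the requirements that an area be small, be connected and contain an actual dependence. All our results refer to Definition 3.1.

Melo and Veloso describe the information available in an area in two ways, which we need to distinguish.

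**Definition 3.2.** *Under* state observation, *agent $k$ sees $\bar x_k$ and the identities and states of the active areas that involve it. Under* free communication, *the members of each group also pool everything they know before acting. The optimal team values are denoted by $V^{\rm obs}$ and $V^{\rm com}$.*

Formally, the *pooled history* of a group $B$ at time $t$ consists of $B$, $X_B(t)$, and the pooled histories and actions of the groups at time $t-1$ that intersect $B$. A policy with free communication maps pooled histories to group actions. No message passes between different groups.

We have $V^{\rm obs}\le V^{\rm com}\le\bar V$. Randomized policies are mixtures of deterministic ones, so only the latter need be considered in these optima.

## 4 Planning in Dec-SIMDPs

We first treat a single agent and then turn to the team. Complete proofs are in Appendix A.

### 4.1 Generalized α-vectors for One Agent

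Suppose that all agents other than $k$ follow a fixed Markov policy of the full state. Under state observation, agent $k$ then faces a problem of the kind in Section 2.2. In this subsection, $\mathsf P$ and $r$ are averaged over the other agents' actions. The generalized α-vectors of [16] are the solution of

$$\alpha_k(x,a)=r(x,a)+\gamma\sum_Z\max_{u\in\mathcal A_k}\sum_{y\in Z}\mathsf P(x,a,y)\,\alpha_k(y,u). \tag{3}$$

Let $\ell(x,u)=\max_a\alpha_k(x,a)-\alpha_k(x,u)$. The dispersion in (1) and our *minimax dispersion* are

$$\delta_k=\max_Z\min_u\sum_{x\in Z}\ell(x,u),\qquad \rho_k=\max_Z\max_{b}\min_u\sum_{x\in Z}b_x\,\ell(x,u),$$

where $b$ ranges over the distributions on $Z$. Clearly $\rho_k\le\delta_k$, and the difference can be large. If there are two actions, each better by 1 on half of a cell, that cell contributes $1/2$ to $\rho_k$ and $|Z|/2$ to $\delta_k$.

Put $Q_0(b,a)=\sum_xb_x\alpha_k(x,a)$ and $Q_d=\mathbf H^dQ_0$, and let $\pi^d$ be greedy for $Q_d$. The policy $\pi^0$ is the one in (1).

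**Theorem 4.1.** *For every $d\ge0$ and every belief $b$,*

$$V^*(b)-V^{\pi^d}(b)\le\frac{\gamma^{d+1}}{1-\gamma}\,\rho_k. \tag{4}$$

*From a known initial state,*

$$V^*(x^0)-V^{\pi^0}(x^0)\le\frac{\gamma^2}{1-\gamma}\,\rho_k. \tag{5}$$

*For every $\gamma$, the constants in (5) and in the case $d=0$ of (4) are the best possible, even with $\delta_k$ in place of $\rho_k$.*

*Proof.* See Appendix A.1. The bounds use the fact that the Bellman residual of $Q_0$ has one sign. □

From a known initial state, the theorem halves the constant in (1) and reduces the dispersion. It also supplies a correction: as a supremum over all beliefs, (1) fails for $\gamma<1/2$, because the exact constant is $\gamma/(1-\gamma)$.

Lookahead takes time exponential in $d$. The next result shows that no planner can improve on (4) without a comparable search.

**Theorem 4.2.** *Fix $0<c<1$. From a CNF formula with $d$ variables and a rational $\gamma$, one can construct in polynomial time a two-agent Dec-SIMDP, with $|\mathcal A_1|=2$ and $|\mathcal A_2|=1$, that has the following property. If the formula is satisfiable, a satisfying assignment can be read from $d$ decisions of any deterministic policy whose loss at $x^0$ is at most $c\,\gamma^{d+1}\delta_1/(1-\gamma)$.*

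*Consequently, unless $\mathrm P=\mathrm{NP}$, no deterministic planner whose time per decision is polynomial in $n$ and $1/(1-\gamma)$ guarantees a loss of at most $c\,\delta_k/(1-\gamma)$.*

*Proof.* See Appendix A.2. □

### 4.2 Planning for the Team

Individual dispersions do not control the loss of a team, as a familiar hat puzzle shows. Let $x_0$ be a clock. At time 0, two agents draw independent fair bits. At time 1, each records a guess of the other's bit. At time 2 they meet, and they pay 1 if both guesses are wrong.

Guessing correctly is optimal in the MMDP. Against a teammate who does so, all actions are equivalent, and hence $\delta_1=\delta_2=0$. Both greedy policies may therefore guess their own bit, for a value of $-\gamma^2/2$. The team obtains 0 if one agent guesses its own bit and the other guesses the opposite of its own.

A team dispersion must account for unseen actions as well as unseen states. For a group $B$, let

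$$\Gamma_B(x,u;a_B,a'_B)=\bar Q\big(x,(a_B,u)\big)-\bar Q\big(x,(a'_B,u)\big),$$

where $u$ is an action of the agents outside $B$. The *team dispersion* is

$$D=\max\big|\Gamma_B(x,u;a_B,a'_B)-\Gamma_B(x',u';a_B,a'_B)\big|. \tag{6}$$

The maximum is over all $B$, all actions, and all pairs of states in which $B$ is a group and $x_B=x'_B$.

This quantity is computable in polynomial time, and $D\le2\operatorname{sp}(r)/(1-\gamma)$. Like $\delta_k$, it vanishes when all agents always share one area, and when there are no areas and the reward is a sum of local rewards.

We call a randomized algorithm a *planner with running time $\tau$* if it outputs a deterministic policy in expected time $\tau$, and each decision of that policy is computable from the relevant history in time $\tau$.

**Theorem 4.3 (Main theorem).** *For all $N$, $\gamma$ and $0<\varepsilon\le1$ there is a constant $C$ and a planner with running time*

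$$\exp\!\big((\ln 3|\mathcal A|)^{C}\big)\,n^{O(1)} \tag{7}$$

*that, given any $N$-agent Dec-SIMDP with discount $\gamma$, returns a policy $\pi$ with free communication such that*

$$V^{\rm com}(x^0)-\mathbb E\,V^\pi(x^0)\le\varepsilon D. \tag{8}$$

*The expectation is over the planner's random choices, and the exponent of $n$ is an absolute constant.*

*Proof.* The proof, in Appendix A.3, has three steps. We first discard very costly actions, so that all remaining regrets are of order $D$. We then express each pooled history through independent random seeds and a pattern of past meetings. Over a fixed horizon, the number of patterns does not depend on the number of states. Finally, we eliminate the best-informed decisions one at a time, replacing each by an empirical best response to hints supplied by less informed ones. □

For bounded action sets, (7) is polynomial, and in general it is quasi-polynomial. The constant $C$ is very large: our bound on it is exponential in $T^{N+1}$, where $T$ is the truncation horizon. The theorem establishes tractability and is not intended as a practical method.

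Both the discount and the action set must enter the running time. For the discount, this follows from the construction in Theorem 4.2, as we now explain only for the single-agent dispersion: that theorem excludes an error of $\varepsilon\delta_k$ in time polynomial in $1/(1-\gamma)$. For the actions, consider a *free game*, in which two players answer independent questions. It is a two-agent Dec-SIMDP with $D\le2$: the agents draw questions, record answers and then meet. Under the randomized Exponential Time Hypothesis, approximating free games within a small constant takes time $n^{\tilde\Omega(\log n)}$ [1, Corollary 8]. Under that hypothesis, (7) cannot be made polynomial in $|\mathcal A|$.

### 4.3 Teams That Only Observe States

Without communication, the size of the areas matters. For a local state $\bar x_k$, consider the areas that involve $k$ and contain a state with local component $\bar x_k$. Let $\mathcal N_k(\bar x_k)$ list all the states of these areas, each labeled with its area. The *local size* of the interactions is

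$$s=\max_{k,\bar x_k}|\mathcal N_k(\bar x_k)|.$$

A fixed team in a building with arbitrarily many separate doorways of bounded size has bounded $s$.

**Theorem 4.4.** *There are planners with running time of the form (7) that return policies using state observation only, with the following guarantees.*

*(a) For $N=2$, the bound (8) holds. In particular, $V^{\rm obs}=V^{\rm com}$.*

*(b) For any $N$, we have $V^{\rm obs}(x^0)-\mathbb E\,V^\pi(x^0)\le\varepsilon\operatorname{sp}(r)$. Here $C$ also depends on $s$.*

*Proof.* See Appendix A.4. □

Some such restriction is necessary.

**Theorem 4.5.** *Fix a rational $\gamma$. Consider three-agent Dec-SIMDPs under state observation, with at most three actions per agent, $\operatorname{sp}(r)=1$ and $D\le2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time planner guarantees $V^{\rm obs}(x^0)-\mathbb E\,V^\pi(x^0)\le\gamma^4/30$.*

*Proof.* See Appendix A.5. One agent carries correlated questions to the other two. □

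The two information models are therefore interchangeable for two agents. For three, one admits an approximation scheme and the other, unless $\mathrm{NP}=\mathrm{RP}$, does not.

## 5 Related Work

The model, the generalized α-vectors and the dispersion $\delta_k$ are due to Melo and Veloso [16]. Equation (3) is an instance of Hauskrecht's fast informed bound [13], which Krale et al. [15] tighten by delaying the revelation of the state.

The closest result to Theorem 4.1 is that of Tan and Xu [18]. They use a worst-case Jensen gap $\Xi$, the analogue of $\rho_k$ for $Q_{\rm MDP}$. They bound the value error of depth-$d$ lookahead by $\gamma^{d+1}\Xi/(1-\gamma)$, and the corresponding term in their bound on policy loss is $2\gamma^{d+1}\Xi/(1-\gamma)^2$. For exact lookahead, the argument of Appendix A.1 also applies to $Q_{\rm MDP}$ and saves the factor $2/(1-\gamma)$. That argument is a standard use of Bellman residuals [20], and the benefit of one-sided errors is also noted in [11]. Our additions in this setting are the residual estimate for (3) and the matching lower bounds.

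For teams, exact algorithms exploit transition independence [4] or compact descriptions of mutual influence [22]. The patterns used for Theorem 4.4(b) are in the spirit of the latter. DeWeese and Qu [6, 7] obtain policies whose loss decays exponentially with the visibility radius, and Wang et al. [19] bound the loss caused by splitting a team into fixed subteams. These guarantees compare with the centralized optimum, and their error is set by the geometry and the communication limits. Theorem 4.3 compares with the decentralized optimum, and its error can be made arbitrarily small for a given model. We know of no earlier approximation scheme for Dec-SIMDPs.

Pooling histories at each meeting is known as *causal memory* in distributed synthesis [8], where the existence of winning strategies is undecidable in general [9]. Representing transitions by random seeds [17] and reducing dynamic teams to static ones [21] are established devices. Sampling followed by enumeration and best response comes from work on dense optimization and property testing [3, 10]. Aaronson et al. [1] use it to remove the players of a free game one at a time. Lemma A.2 extends that idea to players with overlapping information, a setting related to the hypergraph partition problems of Karpinski and Markó [14]. Theorem 4.5 embeds the standard clause/variable game.

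## 6 Conclusion

With fully informed teammates and a known initial state, the exact worst-case loss of the α-vector policy is $\gamma^2/(1-\gamma)$ times the dispersion. For the deployed team, the loss can be made any fixed fraction of the team dispersion in polynomial time, once the discount and the numbers of agents and actions are fixed. Beyond two agents, our guarantees rely either on sharing histories or on locally small areas, and Theorem 4.5 shows that these conditions cannot both be dropped.

It would be valuable to reduce the dependence of Theorem 4.3 on the horizon. The complexity of exact planning, raised in [16], is not settled here.

## A Proofs

### A.1 Proof of Theorem 4.1

We omit the index $k$. Fix $b$ and $a$, and let $\mu_y=\sum_xb_x\mathsf P(x,a,y)$. Then

$$(\mathbf HQ_0)(b,a)=\sum_xb_xr(x,a)+\gamma\sum_Z\max_u\sum_{y\in Z}\mu_y\alpha(y,u).$$

By (3), $Q_0(b,a)$ has the same form, with the term for $Z$ replaced by

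$$\sum_xb_x\max_u\sum_{y\in Z}\mathsf P(x,a,y)\alpha(y,u).$$

This number lies between $\max_u\sum_{y\in Z}\mu_y\alpha(y,u)$ and $\sum_{y\in Z}\mu_y\max_u\alpha(y,u)$, which differ by at most $\mu(Z)\rho$. Hence

$$0\le Q_0-\mathbf HQ_0\le\gamma\rho,$$

with equality on the left when $b$ is a point mass.

Applying $\mathbf H$ repeatedly shows that $e_d=Q_d-\mathbf HQ_d$ lies in $[0,\gamma^{d+1}\rho]$. In particular, $Q_d$ decreases to $Q^*$. Along a run of $\pi^d$,

$$Q_d(b_t,a_t)=e_d(b_t,a_t)+\mathbb E\big[r(X(t),a_t)+\gamma Q_d(b_{t+1},a_{t+1})\mid b_t\big].$$

Summing with discount gives

$$V^*(b)-V^{\pi^d}(b)\le\max_aQ_d(b,a)-V^{\pi^d}(b)=\mathbb E\sum_{t\ge0}\gamma^te_d(b_t,a_t).$$

This proves (4). When $d=0$ and the initial state is known, the term $t=0$ vanishes, which proves (5).

**Sharpness.** Choose $c\in(1,1+\gamma)$, then $p\in(0,1)$ with $1+p\gamma c<c$, and put $W=2/(p\gamma)$.

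Agent 2 has one action. From *start* it moves to *door* with probability $p$ and to *away* otherwise, and then stays there. Agent 1 moves from *start* to *hall*, where it has three choices:

- *go* leads to *door* at no cost;
- *wait* stays in *hall* at cost 1;
- *detour* leads to the absorbing state *goal* at cost $c$.

From *door*, agent 1 moves to *goal*. The only area is the single state (*door*, *door*), which costs $W$. There are no other costs.

Actions matter only in *hall*, where (3) has the following solution.

| State of agent 2 | go | wait | detour |
|---|---|---|---|
| away | $0$ | $-1$ | $-c$ |
| door | $-2/p$ | $-1-\gamma c$ | $-c$ |
| start | $-2$ | $-1-\gamma(1+p\gamma c)$ | $-c$ |

The detour is best in the last two rows, so $\delta\le c$.

At time 1, the belief $b$ gives probability $p$ to *door*, and $Q_0(b,\cdot)=(-2,\,-1-p\gamma c,\,-c)$. The greedy agent waits. Its belief does not change, so it waits forever. Its loss at $b$ is at least $1/(1-\gamma)-c$, and its loss at $x^0$ is $\gamma$ times its loss at $b$. Letting $c\downarrow1$ proves both claims. □

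### A.2 Proof of Theorem 4.2

Let the formula have $m\ge1$ clauses. Choose a rational $p>0$ with $1-2p>c$, and put $W=m/(p\gamma^{d+1})$.

Agent 1 uses its first $d$ actions to choose bits $v_1,\dots,v_d$, and it occupies state $(i,v_i)$ at time $i$. At time $d+1$ it reaches *hall*. There it may *wait*, at cost 1, or *go* to the absorbing state *door*.

Agent 2 first moves to the absorbing state *away* with probability $1-p$. Otherwise it picks a uniformly random clause $j$, passes through $(1,j),\dots,(d,j)$, and then stays at *door*.

The areas are the state (*door*, *door*), which costs $W$ per step, and the cost-free states $((i,v),(i,j))$ for which setting variable $i$ to $v$ satisfies clause $j$.

**The dispersion is at most 1.** By backward induction in (3), the α-values before *hall* depend neither on the stored bit nor on the action. At *door* the actions are equivalent. So only *hall* contributes.

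If agent 2 is *away*, going has value 0 and waiting has value $-1$. From any other state, agent 2 is at *door* from step $d+1$ onward with probability at least $p$. Going then has value at most $-pW\gamma^{d+1}/(1-\gamma)\le-1/(1-\gamma)$. Waiting has α-value at least $-1/(1-\gamma)$, as one sees by taking $u=$ *wait* in (3). Thus $\ell(x,\textit{wait})=0$ in these states, and $\delta_1\le1$.

**Reading the assignment.** Suppose that the formula is satisfiable. Agent 1 can play a satisfying assignment, go if it has met nobody, and wait forever otherwise. Hence

$$V^*(x^0)\ge-\frac{p\,\gamma^{d+1}}{1-\gamma}.$$

Given a deterministic policy, let $v$ be the assignment it plays when no meeting occurs. Let $\tau\in\{0,1,\dots,\infty\}$ be the time it then spends waiting. If $v$ fails clause $j$, the policy behaves in this way both when agent 2 is *away* and when agent 2 picks $j$. Its expected cost is then at least

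$$\frac{\gamma^{d+1}}{1-\gamma}\Big[(1-p)(1-\gamma^\tau)+\frac pm\gamma^{\tau+1}W\Big]\ge\frac{(1-p)\gamma^{d+1}}{1-\gamma}.$$

Its loss is at least $(1-2p)\gamma^{d+1}/(1-\gamma)$, which exceeds the stated threshold. This proves the first claim.

For the second, apply the construction with a constant $c'\in(c,1)$. Choose $\gamma$ with $\gamma^{d+1}\ge c/c'$ and $1/(1-\gamma)=O(d)$. Extracting $v$ and testing it decides satisfiability in polynomial time. □

### A.3 Proof of Theorem 4.3

The proof uses three lemmas. The first brings all regrets down to the scale of $D$.

Call $z=(B,x_B)$ a *view* if $B$ is a group at $x$. For each view, fix one state $x^z$ in which it occurs and one action $u^z$ of the remaining agents. Let $\sigma(z)$ maximize $\bar Q(x^z,(\cdot,u^z))$, and put

$$g_z(a_B)=\Gamma_B\big(x^z,u^z;\sigma(z),a_B\big)\ge0,\qquad G(x,a)=\sum_Bg_{(B,x_B)}(a_B).$$

The sum is over the groups at $x$. The rule $\sigma$ is a team policy, and we write $\sigma(x)$ for its joint action.

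Changing the action of one group at a time and using (6) gives

$$\big|\bar Q(x,\sigma(x))-\bar Q(x,a)-G(x,a)\big|\le ND.$$

Taking $a$ optimal bounds $\Delta(x,\sigma(x))$, and we obtain

$$\Delta(x,\sigma(x))\le ND,\qquad G(x,a)-ND\le\Delta(x,a)\le G(x,a)+2ND. \tag{9}$$

If $D=0$, then $\sigma$ is optimal by (2). Assume from now on that $D>0$, and set

$$\lambda=\frac{4N}{1-\gamma},\qquad J=\lceil2\lambda^2/\varepsilon\rceil,\qquad\Lambda_j=\lambda^jD.$$

A group action is *admissible* at $z$ if $g_z(a_B)\le\Lambda_J$. By (9), a joint action made of admissible actions has $\Delta\le3N\Lambda_J$.

**Lemma A.1.** *For every deterministic policy $\pi$ with free communication, there is another, $\pi'$, that uses only admissible actions and satisfies $R(\pi')\le R(\pi)+\varepsilon D/3$.*

*Proof.* We may assume that $R(\pi)\le ND/(1-\gamma)$, since otherwise $\pi'=\sigma$ will do. Write $G_t=G(X(t),A(t))$ along a run of $\pi$. By (2) and (9),

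$$\mathbb E\sum_t\gamma^tG_t\le\frac{2ND}{1-\gamma}=\frac{\lambda D}2. \tag{10}$$

For $0\le j<J$, let $\pi_j$ be $\pi$ with every action having $g_z>\Lambda_j$ replaced by $\sigma(z)$. Couple the two runs so that they agree until the first replacement, at time $\tau$. If $\tau<\infty$, then $G_\tau>\Lambda_j$.

From time $\tau$ on, the discounted regret of $\pi_j$ is at most

$$\gamma^\tau\frac{3N\Lambda_j}{1-\gamma}\le\gamma^\tau(\Lambda_{j+1}-ND),$$

while that of $\pi$ is at least $\gamma^\tau(G_\tau-ND)$. The difference is nonpositive if $G_\tau>\Lambda_{j+1}$, and it is at most $\lambda\gamma^\tau G_\tau$ otherwise. Therefore

$$R(\pi_j)-R(\pi)\le\lambda\,\mathbb E\sum_t\gamma^tG_t\,\mathbb I[\Lambda_j<G_t\le\Lambda_{j+1}].$$

The intervals are disjoint, so by (10) the right-hand sides sum to at most $\lambda^2D/2$. One of them is at most $\lambda^2D/(2J)\le\varepsilon D/3$. □

The second lemma concerns a problem without dynamics. A *static problem* consists of:

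- independent, finitely valued *seeds* $\xi=(\xi_i)_{i\in I}$;
- a family $\mathcal S$ of $q$ subsets of $I$ that contains $\emptyset$ and is closed under intersection;
- a finite answer set $U_S$ for each $S\in\mathcal S$;
- a cost $F(\xi,u)\in[0,1]$, where $u\in\prod_SU_S$.

A *strategy* $f$ chooses each answer as a function $f_S(\xi_S)$ of the seeds in $S$. Write $\operatorname{cost}(f)$ for its expected cost and $\operatorname{opt}(F)$ for the minimum over strategies.

**Lemma A.2.** *Let $L\ge\max\{1,\sum_S\ln|U_S|\}$, let $0<\eta\le1$, and put $L_*=(3q^2L/\eta^2)^{2^q}$. A randomized algorithm finds a strategy with $\mathbb E\operatorname{cost}(f)\le\operatorname{opt}(F)+\eta$. Finding $f$, and evaluating any $f_S$ at a given $\xi_S$, each take $\exp(O(L_*))$ seed draws, evaluations of $F$ and arithmetic operations.*

*Proof.* We show how to remove one inclusion-maximal set $S$ from $\mathcal S$. The remaining family $\mathcal S'$ is closed under intersection, and it contains $S'\cap S$ for every $S'\in\mathcal S'$.

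Let $m=\lceil q^2L/\eta^2\rceil$. Draw and fix independent copies $\zeta^1,\dots,\zeta^m$ of $\xi_{I\setminus S}$. For each $S'\in\mathcal S'$ and $j\le m$, append a *hint* $h^j_{S'}\in U_{S'}$ to the answer of $S'\cap S$. Write $h^j=(h^j_{S'})_{S'\in\mathcal S'}$. Breaking ties in a fixed order, define

$$\beta(\xi_S,h)=\arg\min_{v\in U_S}\frac1m\sum_{j=1}^mF\big((\xi_S,\zeta^j),(v,h^j)\big).$$

The new problem has family $\mathcal S'$, the enlarged answer sets, and cost

$$F'\big(\xi,(u,h)\big)=F\big(\xi,(\beta(\xi_S,h),u)\big).$$

In any strategy for $F'$, every hint depends only on seeds in $S$. Hence so does $\beta$. Every strategy for $F'$ therefore gives a strategy for $F$ with the same cost.

Conversely, let $f^*$ be optimal for $F$, chosen before the samples were drawn. Keep its answers on $\mathcal S'$, and use the hints

$$h^j_{S'}=f^*_{S'}\big(\xi_{S'\cap S},\zeta^j_{S'\setminus S}\big).$$

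With the samples fixed, this hint is a function of $\xi_{S'\cap S}$, as required.

Fix $\xi_S$. Let $\phi(v)$ be the conditional expected cost when $S$ answers $v$ and the other sets follow $f^*$. The empirical mean $\hat\phi(v)$ minimized by $\beta$ averages $m$ independent variables in $[0,1]$, each with mean $\phi(v)$. If $v^*$ minimizes $\phi$, then

$$\phi(\beta)-\phi(v^*)\le\max_v\big(\phi(v)-\hat\phi(v)\big)+\big(\hat\phi(v^*)-\phi(v^*)\big).$$

The last term has mean zero. By Hoeffding's maximal inequality, the first has mean at most $\sqrt{\ln|U_S|/(2m)}\le\eta/q$. The actual seeds outside $S$ are independent of $\xi_S$ and of the samples, so the conditional cost of our strategy for $F'$ is $\phi(\beta)$. Averaging over $\xi_S$ gives

$$\mathbb E\operatorname{opt}(F')\le\operatorname{opt}(F)+\eta/q.$$

Repeat this step $q$ times with fresh samples, keeping $q$ and $\eta$ fixed and updating $L$. The last step removes $\emptyset$ and leaves no answer to choose. Translating the empty strategy back through the steps gives the required $f$.

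It remains to count operations. Put $\kappa=3q^2/\eta^2$. One step increases the total logarithmic size of the answer sets to at most $(m+1)L\le\kappa L^2$. We may thus use $L_0=L$ and $L_{i+1}=\kappa L_i^2$, so that $L_q\le L_*$. An evaluation of the cost after step $i+1$ takes at most $me^{L_i}+1\le e^{2L_{i+1}}$ evaluations of the preceding cost. The product of these factors is at most $e^{4L_*}$. To evaluate $f_S$, compute the enlarged answers of the sets contained in $S$, in reverse order of removal. This uses only $\xi_S$ and the stored samples. □

The third lemma supplies the seeds. It is here that the exit condition in Definition 3.1 is used.

**Lemma A.3.** *A transition from $(x,a)$ to $y$ can be generated from independent seeds $\xi_0,\dots,\xi_N$, whose laws do not depend on $(x,a)$, with the following properties. For a group $B'$ at $y$, call its* inherited data *the triples $(B,x_B,a_B)$ of the groups at $x$ that intersect $B'$.*

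*(a) The state $y_{B'}$ is determined by $B'$, its inherited data, $\xi_0$ and $(\xi_k)_{k\in B'}$.*

*(b) Given $(x,a,y)$, the seeds split into independent blocks. The conditional law of each block is specified by one of polynomially many* keys, *and it can be sampled in expected polynomial time. From $y_{B'}$ and its inherited data, $B'$ can compute the keys of the blocks containing $\xi_0$ and $(\xi_k)_{k\in B'}$.*

*Proof.* Let each seed be a pair of independent uniform integers. Their range is a common denominator of the probabilities used below, which has polynomially many bits. All draws use inverse distribution functions.

Use $\xi_0$ to draw $y_0$. Use the first component of $\xi_k$ to draw a tentative state from $\mathsf P_k(\bar x_k,a_k,\cdot)$. If the tentative outcome of a unit $K$ lies outside $E_K$, keep it. Otherwise, redraw it from the unit's law conditioned on $E_K$, using the second component of the seed of its first member. The tentative and true laws agree outside $E_K$, so they give $E_K$ the same mass. The final outcome therefore has the correct law.

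The outcome of a unit contained in $B'$ is determined by the data in (a). If a unit meets $B'$ without being contained in it, its members have separated. Its outcome is then outside $E_K$, so each member kept its own tentative state. This proves (a).

For (b), the event that the transition yields $y$ is an intersection of conditions on disjoint blocks of seeds:

- the seed $\xi_0$, with key $(x_0,y_0)$;
- the seeds of each unit $K\subset B$ whose outcome lies in $E_K$, with key $(K,B,x_B,a_B,y_K)$;
- each remaining $\xi_k$, with key $(k,\bar x_k,a_k,y_k)$.

The blocks are thus conditionally independent. The group $B'$ knows which case applies, since it sees the whole outcome of each unit it contains, and every other unit that it meets has avoided $E_K$.

The first and third kinds of block are sampled by drawing uniformly from intervals. For the second kind, draw the tentative outcome from the product law conditioned on $E_K$. Then draw the seeds uniformly among those that produce the tentative and final outcomes. □

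We can now prove the theorem.

**The static problem.** Choose $T\ge1$ with $\gamma^TN/(1-\gamma)\le\varepsilon/3$. For $1\le t<T$, let the seeds $\xi_0(t),\dots,\xi_N(t)$ generate $X(t)$.

The *pattern* of a pooled history is what remains when all states and actions are erased. It records only times and group memberships. A pattern is determined by a time, an agent and a sequence of partitions of the agents. There are therefore at most $NT\cdot N^{NT}$ patterns before time $T$.

Assign to each pattern $p$ a set $S(p)$ of seed indices. At time 0 this set is empty. For a group $B$ at time $t\ge1$, it consists of the pairs $(k,t)$ with $k\in B\cup\{0\}$, together with the sets of the preceding patterns contained in $p$. By induction, it has the form

$$\{(k,t'):0\le k\le N,\ 1\le t'\le c_k\},\qquad c\in\{0,\dots,T-1\}^{N+1}.$$

Let $\mathcal S$ be the family of all $q=T^{N+1}$ sets of this form. It contains $\emptyset$ and is closed under intersection. An answer for $S$ lists one group action for each pattern with $S(p)=S$. We may take $L=NT\cdot N^{NT}\ln 3|\mathcal A|$.

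To define $F(\xi,u)$, simulate the model from $x^0$ with seeds $\xi$. Each group plays the action listed for its pattern if that action is admissible, and follows $\sigma$ otherwise. Put

$$F(\xi,u)=\frac1M\sum_{t<T}\gamma^t\Delta\big(X(t),A(t)\big)\in[0,1],\qquad M=\frac{3N\Lambda_J}{1-\gamma}.$$

Which patterns occur depends on the seeds and answers of all the agents. This causes no difficulty, because Lemma A.2 allows an arbitrary $F$.

**Policies give strategies.** Fix a deterministic policy that uses only admissible actions. By Lemma A.3(a) and induction on time, the pooled history of a group is determined by its pattern $p$ and by $\xi_{S(p)}$. List for $p$ the action that the policy takes at that history. For pairs $(p,\xi_{S(p)})$ that never occur, list any action. The simulation then reproduces the run of the policy. Since $\Delta\ge0$, Lemma A.1 gives

$$M\operatorname{opt}(F)\le\bar V(x^0)-V^{\rm com}(x^0)+\varepsilon D/3. \tag{11}$$

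**Strategies give policies.** Apply Lemma A.2 with

$$\eta=\frac{\varepsilon D}{3M}=\frac{\varepsilon(1-\gamma)}{9N\lambda^J}$$

to obtain a strategy $f$. The agents do not observe seeds, so the planner supplies substitutes. For every time $1\le t<T$ and every key in Lemma A.3(b), it draws an independent sample of the corresponding block. These samples form a table of polynomial size, which is part of the policy.

A group with pattern $p$ computes from its pooled history the keys for all seeds in $S(p)$. It reads those seeds from the table, evaluates $f_{S(p)}$, and acts as in the simulation. From time $T$ on, all groups follow $\sigma$. Call this policy $\pi$.

Fix $f$ and average over the table. The entries for time $t$ are independent of everything that happens until $X(t)$ is drawn. The entries selected at that time have exactly the conditional law of $\xi(t)$ given the transition, and all groups that use a seed read the same entry. By induction, the joint law of states, actions and selected seeds is the same as in the simulation.

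By (9), the regret from time $T$ on is at most $\varepsilon D/3$. Hence

$$\mathbb E\,R(\pi)\le M\big(\operatorname{opt}(F)+\eta\big)+\varepsilon D/3.$$

Together with (11) and (2), this proves (8).

Finally, $T$, $q$ and $\eta$ depend only on $N$, $\gamma$ and $\varepsilon$. The function $\bar Q$ is computable by linear programming, and an evaluation of $F$ takes $T$ simulated steps. Lemma A.2 therefore gives the running time (7). □

### A.4 Proof of Theorem 4.4

**(a)** Choose $T\ge1$ with $2\gamma^T/(1-\gamma)\le\varepsilon/2$. For each $t<T$ and each state $x$, run the planner of Theorem 4.3 independently, with initial state $x$ and accuracy $\varepsilon(1-\gamma)/2$. Call the result $\pi^{t,x}$, and put $e_{t,x}=V^{\rm com}(x)-V^{\pi^{t,x}}(x)$.

A *restart* occurs at time 0 and whenever an area is active. Both agents then know the full state $x$. After a restart at time $t<T$, they follow $\pi^{t,x}$ until the next restart. From the first restart at a time $t\ge T$, they follow $\sigma$. Between restarts, a pooled history consists of the known starting state and action, followed by one agent's own observations and actions. So this policy needs only state observation.

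Consider a run of $\pi^{t,x}$ from $x$, with time counted from its start, and let $\tau\ge1$ be the next restart. Conditional on the past, the continuation is a team policy started at $X(\tau)$. Thus

$$V^{\rm com}(x)-e_{t,x}\le\mathbb E\Big[\sum_{i<\tau}\gamma^ir\big(X(i),A(i)\big)+\gamma^\tau V^{\rm com}\big(X(\tau)\big)\Big],$$

where the last term is zero if $\tau=\infty$.

Sum these inequalities over the restarts before $T$. Whether a restart occurs at $(t,x)$ is independent of $e_{t,x}$. The final switch to $\sigma$ loses at most $2\gamma^TD/(1-\gamma)$, by (9). The expected loss is therefore at most

$$\sum_{t<T}\gamma^t\,\frac{\varepsilon(1-\gamma)D}2+\frac{\varepsilon D}2\le\varepsilon D.$$

Since $\varepsilon$ is arbitrary, $V^{\rm obs}=V^{\rm com}$.

**(b)** We repeat the construction of Appendix A.3 with patterns for individual agents. Call a time $t\ge1$ *tied* for agent $k$ if some area involving $k$ is active at both $t-1$ and $t$.

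At a tied time, $\bar X_k(t)$ can be read from an entry of $\mathcal N_k(\bar X_k(t-1))$, namely the new state of the first such area. At any other time, the unit of $k$ has avoided $E_K$. Then $\bar X_k(t)$ is determined by $\bar X_k(t-1)$, $A_k(t-1)$, $\xi_0(t)$ and $\xi_k(t)$. In both cases, the rest of the observation is a subset of $\mathcal N_k(\bar X_k(t))$.

The pattern of agent $k$ records $k$ and, for each time so far, two items. One is the position of that entry, or a mark that the time is not tied. The other is the set of positions forming that subset. There are at most $NT((s+1)2^s)^T$ patterns before time $T$.

Let $S(p)$ index the seeds $\xi_0$ so far and the seeds $\xi_k$ at the times that are not tied. Take $\mathcal S$ to be the family of all sets of seed indices, with one individual action listed for each pattern. We may assume that $\operatorname{sp}(r)>0$, and we use the cost

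$$F=\frac{1-\gamma}{\operatorname{sp}(r)}\sum_{t<T}\gamma^t\big(\max r-r(X(t),A(t))\big).$$

Under a deterministic policy, $p$ and $\xi_{S(p)}$ determine the agent's history, by induction on time. So every policy gives a strategy with the same first $T$ steps.

Conversely, an agent can compute its pattern from its own history. It can also compute the key of every seed in $S(p)$, since these keys have the form $(x_0,y_0)$ or $(k,\bar x_k,a_k,y_k)$. The table argument of Appendix A.3 therefore turns every strategy into a policy. Selected entries that no agent reads serve only in the analysis.

Choose $T$ with $\gamma^T/(1-\gamma)\le\varepsilon/2$, and let the agents act arbitrarily from time $T$ on. Lemma A.2 with $\eta=\varepsilon(1-\gamma)/2$ completes the proof. □

### A.5 Proof of Theorem 4.5

Håstad [12] proves the following for every $\theta>0$. Given a CNF formula with three distinct variables per clause, it is NP-hard to distinguish satisfiability from the case in which no assignment satisfies more than a fraction $7/8+\theta$ of the clauses. We take $7/8+\theta=8/9$.

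Given such a formula, let $x_0$ be a clock that stops at 5. Agents 1 and 3 share an area at times 1 and 2. Agents 2 and 3 share one at time 3, and all three share one at time 4. The process runs as follows, and local states change only as described.

- At time 0, agent 3 draws a uniformly random clause as its next state.
- At time 1, agent 1 chooses one of the three positions. Its next state is the literal in that position of the clause.
- At time 2, agent 3 replaces the clause by a uniformly random variable $v$ of that clause.
- At time 3, agent 2 chooses and records a bit.
- At time 4, the team pays 1 if the recorded literal is a literal of $v$ and the recorded bit makes it false.

The only coupled transition occurs at time 1, and it stays within an area. So Definition 3.1 holds. Also $\operatorname{sp}(r)=1$, and $\bar Q$ takes values in $[-1,0]$, so $D\le2$.

Under state observation, the history of agent 2 at time 3 is a function of $v$. A deterministic policy therefore defines an assignment. If the formula is satisfiable, agent 2 can follow a satisfying assignment and agent 1 can choose a true literal, so $V^{\rm obs}(x^0)=0$.

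If the assignment fails the drawn clause, the recorded literal is false, and its variable is selected with probability $1/3$. A policy whose assignment fails a fraction $\varphi$ of the clauses thus has value at most $-\gamma^4\varphi/3$.

On a satisfiable formula, the supposed planner would give $\mathbb E\,\varphi\le1/10$. By Markov's inequality, $\varphi<1/9$ with probability at least $1/10$. The assignment can be extracted and checked in polynomial time, and no such assignment exists in the other case of Håstad's theorem. Hence $\mathrm{NP}=\mathrm{RP}$. □
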